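# Superlinear Convergence and Iteration Bounds for FOCUSS with p < 1

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rao and Kreutz-Delgado stated that, for $p<1$, the FOCUSS algorithm converges almost surely to a basic solution of $Ax=b$. A quantitative form of this statement is proved for all $p<1$, every real $A$ of full row rank, and every $b\ne0$. From every feasible start, the iterates converge with order at least $2-p$. From a random start with a bounded, compactly supported density, the limit is almost surely basic, and the expected number of iterations needed for accuracy $\varepsilon$ is at most $\log_{2-p}\ln(1/\varepsilon)+C$. With probability $1-\delta$, the additive term is polylogarithmic in $1/\delta$. It is $O(\ln(1/\delta))$ under a nondegeneracy condition which holds, for each nonzero signal, for almost every dictionary, and an example shows that both terms are then needed. The constants depend on the problem and on the density. For $p\neq0$, polynomially scaled problems are constructed on which every sufficiently large feasible start needs exponentially many iterations.**

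## I. Introduction

Sparse solutions of underdetermined linear systems are often computed by solving a succession of weighted minimum norm problems. The simplest such method is FOCUSS [2], which has no step size and no smoothing parameter. Rao and Kreutz-Delgado [1] derived it as an affine scaling method for the $\ell_{(p\le1)}$ diversity measures. Their main theorem states that, from a feasible start, it converges almost surely to a relative minimum, which for $p<1$ is a basic solution. The supporting argument shows that the other stationary points are unstable. It does not estimate the set of starts attracted to those points, or the time lost near them. See also the comment on the proof in [3, Sec. 2.2].

The local order $2-p$ goes back to [2]. Xie, He, Cichocki, and Fang [4], [5] later analyzed the convergence and the asymptotic rate of FOCUSS for positive $p$, under general position assumptions on the data. Other guarantees concern modified algorithms. With smoothed weights and a null space property, local superlinear convergence is known for $0<p<1$ [6], and a global linear rate for $p=1$ [3]. A damped iteration for $p=1$ is analyzed in [7].

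Almost sure avoidance of saddle points is commonly deduced from the stable manifold theorem [8], for iterations with an invertible Jacobian. For penalized sparse problems, it has been studied with damped [9] or randomized [10] steps. The FOCUSS map, however, has folds, and its Jacobian is singular at sparse points. It can therefore concentrate a random start very near a saddle.

In this paper, we bound the total number of iterations of unmodified FOCUSS from a random start, for all $p<1$, including $p\le 0$. No general position or null space assumption is needed. To our knowledge, this is the first such bound. We also show that the order $2-p$ holds on every trajectory, including those that end at a degenerate basic solution or at a saddle. The case $p=1$ of [1] is not treated.

The paper is organized as follows. Section II fixes the notation. Section III states the convergence theorems, whose proofs are in Appendix A. Section IV gives lower bounds, and Section V concludes.

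## II. Problem Formulation

Let $A$ be a real $m\times n$ matrix of rank $m<n$, with columns $a_i$, and let $b\ne0$. Throughout,
$$p<1,\qquad \gamma=2-p>1.$$
The feasible set is $\mathcal X=\{x:Ax=b\}$. For an index set $S$, let $\mathcal X_S$ and $\mathcal V_S$ be the sets of feasible vectors and of null vectors of $A$ supported in $S$. The restriction $x_S$ is extended by zeros when convenient. A *feasible support* is the support of some feasible vector.

Call $x$ *admissible* if $\mathcal X_S\neq\emptyset$ for $S=\operatorname{supp}x$. Feasible vectors are admissible, as are vectors without zero entries. FOCUSS [1, eq. (15)] is the iteration $x_{k+1}=T(x_k)$, where
$$T(x)=\arg\min_{z\in\mathcal X_S}\ \sum_{i\in S}\frac{z[i]^2}{|x[i]|^{\gamma}},\qquad S=\operatorname{supp}x. \tag{1}$$
The minimizer is characterized by
$$\sum_{i\in S}|x[i]|^{-\gamma}\,T(x)[i]\,v[i]=0,\qquad v\in\mathcal V_S. \tag{2}$$

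Define $E_S(x)=p^{-1}\sum_{i\in S}|x[i]|^p$, or $E_S(x)=\sum_{i\in S}\ln|x[i]|$ if $p=0$. Each term is concave in $x[i]^2$. Hence, if $x$ is feasible, $x$ and $T(x)$ both have support $S$, and $T(x)\ne x$, we have the descent property of [1], [2]:
$$E_S(T(x))-E_S(x)\le\frac12\sum_{i\in S}\frac{T(x)[i]^2-x[i]^2}{|x[i]|^{\gamma}}<0. \tag{3}$$

By (2), the fixed points with support $S$ are the critical points of $E_S$ on $\mathcal X_S$. Since $E_S$ is strictly concave on each orthant, a fixed point is the unique maximizer of $E_S$ among feasible vectors with its sign pattern. The set $\Gamma$ of fixed points is therefore finite.

Those with $\mathcal V_S=\{0\}$ form the set $\Gamma_b$ of *basic solutions*, degenerate ones included. They have at most $m$ nonzero entries. For $0<p<1$, they are strict relative minima of $\sum_i|x[i]|^p$: a small feasible displacement of size $t$ adds at least a multiple of $t^p$ off the support and changes the other terms by $O(t)$. We call the remaining fixed points *saddles*.

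## III. Convergence Analysis

### A. Main Results

*Theorem 1:* Let $p<1$. From every admissible $x_0$, the sequence $x_k$ converges to a point $x_*\in\Gamma$, and for all large $k$,
$$\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^{2-p},$$
where $C$ depends only on $A$, $b$, and $p$.

By (2), a fixed point $c$ with support $S$ has a multiplier $\lambda$ satisfying
$$a_i^T\lambda=|c[i]|^{-\gamma}c[i],\qquad i\in S. \tag{4}$$
We call the problem *nondegenerate* if, at every saddle, $\operatorname{rank}A_S=m$ and $a_j^T\lambda\ne0$ for all $j\notin S$. Nothing is required of the basic solutions.

*Theorem 2:* Let $p<1$, and let $x_0$ have a bounded, compactly supported density with respect to Lebesgue measure on $\mathbb R^n$ or on $\mathcal X$. Then $x_*$ is almost surely basic, and there is a random integer $\tau$ such that
$$\|x_k-x_*\|\le\exp\left(-\gamma^{\,k-\tau}\right)\quad\text{for all }k\ge\tau, \tag{5}$$
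$$\Pr(\tau>k)\le C\exp(-\theta k^{\beta})\quad\text{for all }k\ge0. \tag{6}$$
The constants $C,\theta>0$ and $\beta\in(0,1]$ depend on $A$, $b$, $p$, and the density. If the problem is nondegenerate, one may take $\beta=1$.

The theorem also covers a standard Gaussian start in $\mathbb R^n$. Indeed, $T$ is invariant under scaling, so this start gives the same law for $x_1$ as a uniform start in the unit ball.

For $0<\varepsilon\le1/e$, let $N_\varepsilon$ be the first index from which the error stays at most $\varepsilon$. By (5) and (6),
$$\mathbb E\,N_\varepsilon\le\log_{2-p}\ln(1/\varepsilon)+C'. \tag{7}$$
Moreover, with probability at least $1-\delta$, simultaneously for all such $\varepsilon$,
$$N_\varepsilon\le\log_{2-p}\ln(1/\varepsilon)+C'\big(\ln(2/\delta)\big)^{1/\beta}. \tag{8}$$

The analysis has three main features.

1) Near a fixed point with support $S$, the map $T$ expands $\mathcal V_S$ by the factor $\gamma$ and reduces the entries outside $S$ with order at least $\gamma$.

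2) A single step cannot concentrate probability by more than a fixed power. This needs a rank statement on every orthant of $\mathcal X$, including those that contain no fixed point.

3) The losses in 2) compound, so they cannot be applied along a whole trajectory. After a long stay near a saddle, however, the entries outside its support are small enough to be set to zero. This permits an induction over the saddles.

### B. Nondegenerate Problems

*Proposition 1:* Fix $p<1$. The problem is nondegenerate

a) for almost every $b$, if $A$ is fixed and has no zero column;

b) for almost every $A$, if $b=Ax^\circ$ with any fixed $x^\circ\ne0$, however sparse.

*Proof:* Inverting (4) gives $b=G_S(\lambda)$, where
$$G_S(\lambda)=\sum_{i\in S}a_i\operatorname{sgn}(a_i^T\lambda)\,|a_i^T\lambda|^{1/(p-1)}.$$
This map is smooth on its open domain, so it sends null sets to null sets.

For a), if $b$ avoids finitely many proper subspaces, every feasible support has rank $m$. It remains to exclude the images under the $G_S$ of the hyperplanes $a_j^T\lambda=0$, and these are null.

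For b), we may assume that any $m$ columns are independent. Then a saddle has $|S|>m$ and $\operatorname{rank}A_S=m$. Fix $S$, an index $j\notin S$, and all columns except $a_j$. If $x^\circ[j]=0$, the finitely many multipliers belonging to $S$ are nonzero and independent of $a_j$, so almost every $a_j$ is orthogonal to none of them.

Otherwise, write $b=b'+x^\circ[j]a_j$ with $b'$ fixed. Then $a_j^T\lambda=0$ implies $\lambda^TG_S(\lambda)=\lambda^Tb'$. The left side is positive and homogeneous of degree $p/(p-1)\ne1$. Each ray from the origin thus contains at most one solution. The solutions form a null set, and so do the corresponding $b$ and $a_j$. Fubini's theorem completes the proof. □

## IV. Lower Bounds

### A. Dependence on Accuracy and Confidence

Consider the nondegenerate problem $x[1]+x[2]=1$, with $x_0$ uniform on its nonnegative solutions. One step raises the ratio $x[1]/x[2]$ to the power $\gamma$. With $\ell=|\ln(x_0[1]/x_0[2])|$, the distance from $x_k$ to $\Gamma_b$ is at least $\frac12\exp(-\gamma^k\ell)$.

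For $\delta\le1/3$, we have $\Pr(\ell\le3\delta)=\tanh(3\delta/2)>\delta$. Hence, with probability greater than $\delta$,
$$N_\varepsilon\ge\log_{2-p}\ln\frac1{2\varepsilon}+\log_{2-p}\frac1{3\delta}.$$
Both terms of (8) with $\beta=1$ are therefore needed.

### B. Dependence on Dimension

The constant in (7) cannot be polynomial in $n$, even for polynomially scaled data.

*Theorem 3:* Let $p<1$ and $p\ne0$. There is $C=C(p)$ such that, for every even $n\ge8$, some nondegenerate problem with $m=n-1$ has the following properties.

a) The nonzero entries of $A$, of $b$, and of all basic solutions have moduli in $[n^{-C},n^C]$.

b) If $x_0$ is feasible and $\|x_0\|\ge n^C$, then every entry of $x_k$ has modulus at least $n^{-C}$ for $1\le k\le 2^{n/2}/(C\ln n)$.

A start that is uniform on the feasible vectors of norm at most $n^{2C}$ satisfies the hypothesis of b) with probability at least $1-n^{-C}$.

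*Proof:* Given distinct nodes $z_i\in\mathbb R$ and weights $\kappa_i>0$, put $s_i=\kappa_i^{1/p}$ and impose
$$x[i]/s_i-x[n]/s_n=z_n-z_i,\qquad i<n.$$
The solutions are $x[i]=s_i(t-z_i)$ with $t\in\mathbb R$. Those with a zero entry are basic, so the problem is nondegenerate. In the variable $t$, the iteration is
$$f(t)=\sum_i\omega_i(t)z_i,\qquad \omega_i(t)=\frac{\kappa_i|t-z_i|^{-\gamma}}{\sum_l\kappa_l|t-z_l|^{-\gamma}}.$$

Write $n=2N+4$ and $h=N^{-q}$, where $q$ is a large constant depending on $p$. Put $L=h^{-6\max\{1,\,2/(\gamma-1)\}}$ and $G=L^{(\gamma-1)/2}$, so that $L,G\ge h^{-6}$. Implied constants depend only on $p$, and not on $q$. We use the following nodes and weights.

| node | weight |
|---|---|
| $-1$ | $1$ |
| $h$ | $h^{\gamma-1}w_0$ |
| $j\pm h$, for $1\le j\le N$ | $h^\gamma w_j^\pm$ |
| $N\pm L$ | $G$ |

The $2N+1$ unknowns $w$ are to be chosen so that
$$f(0)=0,\qquad f(j)=j-1,\qquad f'(j)=0\qquad(1\le j\le N). \tag{9}$$
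These conditions are linear in the weights:
$$\sum_i\frac{\kappa_iz_i}{|z_i|^{\gamma}}=0,\qquad \sum_i\frac{\kappa_i(z_i-j+1)}{|z_i-j|^{\gamma}}=0,\qquad h\sum_i\frac{\kappa_i(z_i-j+1)}{(z_i-j)|z_i-j|^{\gamma}}=0.$$
Up to errors $O(\eta)$ in each coefficient and right side, where $\eta=h^{\min\{1,\gamma-1\}}$, they read
$$w_0=1,\qquad w_j^++w_j^-=j(j+1)^{-\gamma},\qquad w_j^+-w_j^-=0.$$
The inverse of this last system has norm one for the maximum norm. For large $q$, the exact system therefore has a solution within $O(N\eta)$ of the unperturbed one. All its components then lie in $[(N+1)^{-\gamma}/4,\,2]$. This gives (9) and a).

Suppose $|t-j|\le h/2$ for an integer $0\le j\le N$. All nodes are at distance at least $h/2$ from $t$, so $\omega_i'=O(\omega_i/h)$ and $\omega_i''=O(\omega_i/h^2)$. Also $\sum_i\omega_i|z_i|=O(N)$, because the two far nodes contribute $O(N^\gamma/G)$. Thus $|f'(t)|$ and $|f''(t)|$ are at most $h^{-3}$ for large $q$.

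For large $C$, the condition $\|x_0\|\ge n^C$ forces $|t_0|\ge L^3$. Then $|t_0-z_i|^{-\gamma}=|t_0|^{-\gamma}(1+O(L^{-2}))$, and so
$$|t_1-N|=O(L^{-1}+N^2/G)\le h^3/2.$$
By (9) and Taylor's formula, induction on $l$ gives
$$|t_{1+l}-(N-l)|\le h^3\,2^{-2^l},\qquad 0\le l\le N.$$
Since $f(0)=0$ and $|f'|\le h^{-3}$ on $[-h/2,h/2]$, the iterates then remain in that interval for at least $\lfloor 2^N/(3q\log_2N)\rfloor$ further steps. Throughout, $|x_k[i]|\ge s_ih/2$, which proves b). □

## V. Conclusion

For $p<1$, every FOCUSS trajectory converges with order at least $2-p$. From the random starts of Theorem 2, the time needed to enter the region of fast convergence to a basic solution has a stretched exponential tail, and an exponential tail for nondegenerate problems. The constants are not explicit, and for $p\ne0$ the delay can be exponential in $n$. We have not determined whether $\beta=1$ holds for all degenerate problems.

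## Appendix A

This Appendix proves Theorems 1 and 2. The letter $C$ denotes a constant that may change from line to line and does not depend on iteration indices.

**Weighted Projections:** We begin with global estimates for $T$.

*Lemma 1:* The range of $T$ is bounded, and $T$ is Lipschitz on $\mathcal X$. There is $\chi$ such that, for admissible $x$ and $z\in\mathcal X_{\operatorname{supp}x}$,
$$|T(x)[i]|\le\chi\sum_{j\in\operatorname{supp}z}\min\left\{1,\left|\frac{x[i]}{x[j]}\right|^{\gamma}\right\}|z[j]|. \tag{10}$$

*Proof:* For a positive vector $t$, let $D=\operatorname{diag}(t[i]^\gamma)$ and $P(t)=DA^T(ADA^T)^{-1}A$. Then $T(t)=P(t)z$ for every feasible $z$.

By Cramer's rule and the Cauchy–Binet formula, as in [11], $P(t)$ is a convex combination of the matrices $A_I^{-1}A$, padded with zero rows. Here $A_I$ ranges over the invertible $m\times m$ submatrices, and the coefficients are proportional to $\det(A_I)^2\prod_{i\in I}t[i]^\gamma$. The entries of $P(t)$ are thus bounded by some $\chi$. Since $D^{-1}P(t)$ is symmetric,
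$$|P(t)_{ij}|\le\chi\min\{1,(t[i]/t[j])^\gamma\}. \tag{11}$$
Apply this to every column submatrix of $A$, with redundant rows removed, and take the largest $\chi$. This gives (10). Fixing one $z$ for each support shows that the range is bounded.

Differentiating $T(t)=DA^T\lambda(t)$ and $AT(t)=b$ gives
$$\frac{\partial T}{\partial t[j]}=\gamma\,\frac{T(t)[j]}{t[j]}\,(I-P(t))e_j. \tag{12}$$
Consider the convex set of positive $t$ satisfying $t\ge|z|$ entrywise for some feasible $z$. On this set, (10) gives $|T(t)[j]|\le n\chi\,t[j]$, so (12) is bounded.

For feasible $x$, we have $T(|x|+\epsilon\mathbf 1)\to T(x)$ as $\epsilon\downarrow0$. Indeed, every limit point is feasible, is supported in $\operatorname{supp}x$ by (10), and satisfies (2). The Lipschitz bound therefore passes to $\mathcal X$. □

**Local Form of the Iteration:** Let $c\in\Gamma$ have support $S$. Let $\pi v$ be the orthogonal projection of $v_S$ onto $\mathcal V_S$ for the weights $|c[i]|^{-\gamma}$. By (2), $\pi c=0$.

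*Lemma 2:* As $x,x'\to c$ in $\mathcal X$,
$$T(x)-T(x')=\gamma\,\pi(x-x')+o(\|x-x'\|).$$

*Proof:* Let $t\to|c|$ through positive vectors. For $j\notin S$, (10) with $z=c$ gives $|T(t)[j]|\le Ct[j]^\gamma$, so (12) tends to zero.

For $j\in S$, every limit point $v$ of $(I-P(t))e_j$ lies in $\mathcal V_S$, by (11). Moreover, $e_j-v$ is orthogonal to $\mathcal V_S$ for the limiting weights. Hence $(I-P(t))e_j\to\pi e_j$. It follows that $T(t)=P(t)c\to c$, and (12) tends to $\gamma\operatorname{sgn}(c[j])\pi e_j$. Integrate from $|x'|+\epsilon\mathbf1$ to $|x|+\epsilon\mathbf1$, and let $\epsilon\downarrow0$. □

We use the affine coordinates
$$\xi=\pi(x-c),\qquad u=x_{S^c}$$
on $\mathcal X$, with the maximum norm for $u$. For $R\supseteq S$, they identify $\mathcal X_R$ with the product of $\mathcal V_S$ and a subspace of values of $u$. The coordinates of $T^j(x)$ are written $(\xi_j,u_j)$.

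Put $\sigma=\frac12\min\{1,\gamma-1\}$ and $\mu=\gamma-\sigma>1$. Let $U=\{\|\xi\|\le r,\ \|u\|\le r\}$ with $r$ small. For two points of $U$, let $\Delta$ denote their difference and let $d=\max\{\|\Delta\xi\|,\|\Delta u\|\}$. Lemma 2 gives
$$\|\Delta\xi_1-\gamma\Delta\xi\|\le\sigma d,\qquad\|\Delta u_1\|\le\sigma d. \tag{13}$$
Let $U_j=\{x: x,T(x),\dots,T^{j-1}(x)\in U\}$. For two points of $U_j$, induction on (13) yields the usual cone estimate of hyperbolic dynamics:
$$\|\Delta u\|\le\|\Delta\xi\|\quad\Longrightarrow\quad\|\Delta\xi_j\|\ge\mu^j\|\Delta\xi\|. \tag{14}$$
Also, (10) gives $\|u_1\|\le C\|u\|^\gamma$ on $U$, with $C\geq1$. If $r$ is so small that $C^{1/(\gamma-1)}r\le1/e$, then
$$\|u_j\|\le\exp(-\gamma^j)\quad\text{on }U_j. \tag{15}$$

**Convergence from Every Start:** We now prove Theorem 1. The sequence is bounded. Choose a cluster point $z$ whose support $S$ is minimal under inclusion, and put $\epsilon_k=\|(x_k)_{S^c}\|_\infty$.

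There is $\eta>0$ such that $\min_{i\in S}|x_k[i]|\ge\eta$ whenever $k$ is large and $\epsilon_k\le\eta$. Otherwise some cluster point would have strictly smaller support. For these $k$, (10) gives $\epsilon_{k+1}\le C\epsilon_k^\gamma$. Since $\liminf\epsilon_k=0$, induction shows that $\epsilon_{k+1}\le\epsilon_k/2$ for all large $k$. Thus $\sum\epsilon_k<\infty$, and every cluster point has support exactly $S$.

Choose $z_k\in\mathcal X_S$ with $\|z_k-x_k\|\le C\epsilon_k$. By Lemma 1, $\|T(z_k)-x_{k+1}\|\le C\epsilon_k$. For large $k$, the entries in $S$ of all these vectors are bounded away from zero. Applying (3) to $z_k$ gives
$$E_S(x_{k+1})\le E_S(x_k)+C\epsilon_k,$$
so $E_S(x_k)$ converges.

If $z'$ is a cluster point, then so is $T(z')$, with the same value of $E_S$. By (3), $z'\in\Gamma$. It follows that $x_{k+1}-x_k\to0$. As $\Gamma$ is finite, $x_k$ converges to some $c\in\Gamma$.

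The sequence eventually stays in the box $U$ around $c$. Comparing it with $c$ in (14) shows that $\|\xi_k\|\le\|u_k\|$ from then on. Therefore
$$\|x_{k+1}-c\|\le C\|u_{k+1}\|\le C\|u_k\|^\gamma\le C\|x_k-c\|^\gamma.$$
Since $\Gamma$ is finite, one constant serves all limits. □

**Rank of the Iteration:** Let $\mathcal U\subseteq\mathbb R^I$, with $I\neq\emptyset$, be a subspace containing a positive vector. Let $g$ be a linear functional on $\mathcal U$. Call a nonempty $J\subseteq I$ *idle* if $v_J\in\mathcal U$ and $g(v_J)=0$ for all $v\in\mathcal U$.

For positive $x\in\mathcal U$, there is a unique $y=y(x)\in\mathbb R^I$ with
$$y^Tv=g(v)\quad(v\in\mathcal U),\qquad \Psi(x):=(x[i]^\gamma y[i])_{i\in I}\in\mathcal U. \tag{16}$$
It is a weighted minimum norm solution of a fixed linear system. Hence it is bounded in $x$, by the proof of Lemma 1.

*Lemma 3:* If there is no idle set, then the derivative of $\Psi$ is invertible at some positive $x\in\mathcal U$.

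*Proof:* Differentiating $\sum_ix[i]^{-\gamma}\Psi(x)[i]v[i]=g(v)$ shows that invertibility is equivalent to nonsingularity on $\mathcal U$ of the quadratic form
$$Q_x(v)=\sum_i\frac{y[i]}{x[i]}\,v[i]^2.$$
We use induction on $|I|$.

Since $I$ is not idle, $g\ne0$. After changing the sign of $g$ if necessary, the polyhedron $\mathcal P=\{x\in\mathcal U:x\ge0,\ g(x)=1\}$ is nonempty. It has a vertex, so it has a maximal nonempty bounded face. Let $S$ be the union of the supports of the points of that face.

Each term of $E_S$ has infinite slope at zero, so $E_S$ attains its maximum over the face at a point $\bar x$ with support $S$. The Lagrange condition, after a positive rescaling of $\bar x$, says that
$$g(v)=\sum_{i\in S}\bar x[i]^{1-\gamma}v[i]$$
on the space $\mathcal U_S$ of vectors of $\mathcal U$ supported in $S$. If $S=I$, then $\Psi(\bar x)=\bar x$ and $Q_{\bar x}$ is positive definite. This includes the case $|I|=1$.

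Otherwise, the formula
$$g'(v_{S^c})=g(v)-\sum_{i\in S}\bar x[i]^{1-\gamma}v[i] \tag{17}$$
defines a functional on $\mathcal U'=\{v_{S^c}:v\in\mathcal U\}$. We claim that $(\mathcal U',g')$ has no idle set.

Suppose that $J$ is one. The vectors of $\mathcal U'$ supported in $J$ include one that is positive on $J$. They are therefore spanned by their nonzero nonnegative members of minimal support. Let $w$ be such a member. Adding a small lift of $w$ to $\bar x$ and normalizing gives a point of $\mathcal P$ with support $S\cup\operatorname{supp}w$. By maximality, the corresponding face is unbounded. So there is a nonzero $\rho\ge0$ in $\mathcal U$, supported in that set, with $g(\rho)=0$.

The original face is bounded, so $\rho_{S^c}\ne0$. By minimality, $\rho_{S^c}$ is a positive multiple of $w$. Since $g'(w)=0$, (17) forces $\rho_S=0$. Thus $w\in\mathcal U$ and $g(w)=0$. This holds for every such $w$, so $J$ is idle for $(\mathcal U,g)$, a contradiction.

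By induction, there is a positive $u\in\mathcal U'$ at which the form $Q'_u$ of $(\mathcal U',g')$ is nonsingular. Lift $u$ to $v\in\mathcal U$, and let $x=\bar x+\epsilon v$ with $\epsilon\downarrow0$. By (16), every limit point $y^\circ$ of $y(x)$ represents $g$ on $\mathcal U$ and satisfies
$$(\bar x[i]^\gamma y^\circ[i])_{i\in S}\in\mathcal U_S,\qquad (u[i]^\gamma y^\circ[i])_{i\notin S}\in\mathcal U'.$$
Uniqueness in (16), applied to $\mathcal U_S$, gives $y^\circ[i]=\bar x[i]^{1-\gamma}$ on $S$. Then $y^\circ_{S^c}$ represents $g'$, so it is the vector that (16) assigns to $(\mathcal U',g',u)$.

In a basis of $\mathcal U$ extending one of $\mathcal U_S$, the matrix of $Q_x$ is therefore
$$\begin{bmatrix}Q_0+o(1)&O(1)\\O(1)&\epsilon^{-1}(Q'_u+o(1))\end{bmatrix}$$
with $Q_0$ positive definite. This is nonsingular for small $\epsilon$. □

**Volume of Preimages:** Let $\operatorname{vol}_R$ be Lebesgue measure on $\mathcal X_R$, or counting measure if $\mathcal X_R$ is a point. Call a set *definable* if it is given by a first-order formula in real constants, $+$, $\times$, $<$, and $t\mapsto |t|^\gamma$. This structure is o-minimal and polynomially bounded [13]. We use two standard consequences [14].

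- (F1) The members of a definable family of sets have a uniformly bounded number of connected components.
- (F2) A definable function $\rho(\eta)$ that tends to zero as $\eta\downarrow0$ is $O(\eta^s)$ for some $s>0$.

*Lemma 4:* For each feasible support $R$, there is a feasible support $R^\circ$ with $T(\mathcal X_R)\subseteq\mathcal X_{R^\circ}$ and the following property. For each ball $K$, there are $C$ and $\alpha\in(0,1)$ such that
$$\operatorname{vol}_R\{x\in K\cap\mathcal X_R:T(x)\in F\}\le C\operatorname{vol}_{R^\circ}(F)^\alpha$$
for all Borel sets $F\subseteq\mathcal X_{R^\circ}$. For the largest $R$, the same bound holds for Lebesgue measure on the vectors of $K\subset\mathbb R^n$ without zero entries.

*Proof:* Let $\mathcal U=\operatorname{span}\mathcal X_R$, and define $g$ by $Av=g(v)b$. Idleness is unaffected by changes of sign of the coordinates. If $J$ is idle, then $\mathcal X_R=\mathcal V_J\times\mathcal X_{R\setminus J}$, and (1) gives $T(x)=T(x_{R\setminus J})$. Remove idle sets until none remains, and call the result $R^\circ$. If $\mathcal X_{R^\circ}$ is a point, the bound is trivial.

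Otherwise, take an open orthant of $\mathbb R^{R^\circ}$ that meets $\mathcal X_{R^\circ}$, and change signs to make it positive. By (2), $T=\Psi/g(\Psi)$ there. The Jacobian determinant of $\Psi$ is analytic and homogeneous on the positive cone, and it is not identically zero by Lemma 3. It is thus nonzero almost everywhere on the slice $g=1$. At such points, $\Psi/g(\Psi)$ is a submersion that is constant along rays, so its restriction to the slice has an invertible derivative.

Hence $T:\mathcal X_R\to\mathcal X_{R^\circ}$ is a submersion almost everywhere. The same holds on $\mathbb R^n$, because $T$ is an analytic function of the positive vector $|x_{R^\circ}|$ and is a submersion at one such vector.

The rest is a standard type of argument in tame geometry (cf. [15]), and it is the same for both domains. Fix orthonormal coordinates. Let $Z_\eta$ consist of the points of the domain in $K$ at which either the support is not maximal or all maximal minors of the Jacobian have modulus less than $\eta$. Its volume tends to zero with $\eta$. So does the supremum of the side lengths of the coordinate cubes it contains. By (F2), $Z_\eta$ contains no such cube of side $h=C\eta^s$, for some $s>0$.

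Set $Z^0=Z_\eta$ and $Z^i=\{x:x+[0,h]e_i\subseteq Z^{i-1}\}$. The last of these sets is empty. By (F1), each line in direction $e_i$ meets $Z^{i-1}\setminus Z^i$ in length at most $Ch$. Thus $Z_\eta$ has volume at most $C\eta^s$.

On the set where a given minor has modulus at least $\eta$, fix the coordinates not used in that minor. The preimages of a point are then isolated, and (F1) bounds their number. By the area formula and Fubini's theorem, the preimage of $F$ in $K$ has total volume at most
$$C\eta^s+C\eta^{-1}\operatorname{vol}_{R^\circ}(F).$$
Take $\eta=\operatorname{vol}_{R^\circ}(F)^{1/2}$ when this is small and positive, and let $\eta\downarrow0$ when it is zero. For larger $F$, the bound is trivial. □

Fix a ball $K$ whose interior contains the closure of the range of $T$. For Borel $F\subseteq\mathcal X$, define
$$V(F)=\max_R\operatorname{vol}_R(F\cap K\cap\mathcal X_R),$$
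where $R$ ranges over the feasible supports. Iterating Lemma 4 gives
$$V(T^{-j}F)\le C\,V(F)^{\alpha^j}. \tag{18}$$
The constant is independent of $j$, since $\sum_j\alpha^j<\infty$.

**Reduction to a Single Saddle:** At a basic solution $c$, we have $\xi=0$, so $\|T(x)-c\|\le C\|x-c\|^\gamma$ nearby. Choose $r_0>0$ so that, for $c\in\Gamma_b$ and feasible $x$ with $\|x-c\|\le r_0$,
$$\|T(x)-c\|\le\tfrac12\|x-c\|,\qquad\|T^l(x)-c\|\le\exp(-\gamma^l)\quad(l\ge0). \tag{19}$$
Let $\tau(x)$ be the first $l\ge0$ with $\operatorname{dist}(T^l(x),\Gamma_b)\le r_0$, or $\infty$ if there is none. For real $s\ge0$, put $B_s=\{x\in\mathcal X:\tau(x)>s\}$.

There is $\theta_0\in(0,1)$ such that, for large $s$ and feasible $x'$,
$$x\in B_s,\quad\|x-x'\|\le e^{-s/2}\quad\Longrightarrow\quad x'\in B_{\theta_0s}. \tag{20}$$
To see this, let $\Lambda>1$ be a Lipschitz constant of $T$, and take $\theta_0\ln\Lambda<1/2$. Suppose $\tau(x')\le\theta_0s$, and put $l=\tau(x')+1\le s$. Then $T^l(x')$ is within $r_0/2$ of $\Gamma_b$ and within $\Lambda^le^{-s/2}\le r_0/2$ of $T^l(x)$. This contradicts $x\in B_s$.

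Call $x\in\mathcal X$ *good* if it has a neighborhood $O$ in $\mathcal X$ such that
$$V(B_k\cap O)\le C\exp(-\theta k^\beta)\qquad(k\ge1) \tag{21}$$
for some $C,\theta>0$ and $\beta\in(0,1]$. For a nondegenerate problem, we require $\beta=1$.

The good points form an open set containing $\Gamma_b$. If $T(x)$ is good, then so is $x$, by (18), continuity, and $B_{k+1}\subseteq T^{-1}B_k$. Hence a point is good whenever the limit of its trajectory is good.

It suffices to show that every saddle is good. Theorem 1 then makes every point good, and compactness gives (21) with $O=K$. Lemma 4, applied to the first step, gives (6) for $\tau=1+\tau(x_1)$. Finally, (19) gives (5) and shows that the limit is basic whenever $\tau<\infty$.

**Passage Near a Saddle:** Let $c$ be a saddle with support $S$. By induction over the finite set $\Gamma$, assume that all fixed points with smaller support are good, as are those with support $S$ and a smaller value of $E_S$.

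A feasible $z\ne c$ with the sign pattern of $c$ has $E_S(z)<E_S(c)$. By (3), its limit is one of the fixed points just listed, so $z$ is good. For small $r$, the compact shell $\{r\le\|\xi\|\le2\gamma r,\ u=0\}$ thus consists of good points. Hence, for some $r'\in(0,r]$, the set
$$H=\{r\le\|\xi\|\le2\gamma r,\ \|u\|\le r'\}\subset K$$
satisfies
$$V(B_k\cap H)\le C\exp(-\theta k^\beta). \tag{22}$$

Choose $j_0\geq1$ with $\exp(-\gamma^{j_0})\le r'$, and take $O=U_{j_0}$, which is a neighborhood of $c$. By (13) and (15), a trajectory from $O$ that leaves $U$ does so into $H$. For integers $j_0\le j_1\le k$, it follows that
$$B_{2k}\cap O\subseteq U_{j_1}\cup\bigcup_{j_0\le j<j_1}W_j,\qquad W_j=U_j\cap T^{-j}(B_k\cap H). \tag{23}$$

Only the spaces $\mathcal X_R$ with $R\supseteq S$ meet $U$. On each slice of $U_j$ with $u$ fixed, (14) shows that $\xi\mapsto\xi_j$ expands distances by at least $\mu^j$. Since $\dim\mathcal V_S\ge1$, Fubini's theorem gives, for Borel $F\subseteq\mathcal V_S$,
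$$V\{x\in U_j:\xi_j\in F\}\le C\mu^{-j}\operatorname{vol}(F),\qquad V(U_j)\le C\mu^{-j}. \tag{24}$$
This is an elementary analogue of the volume estimates of [12].

*General problems.* Take $j_1=k$, with $k$ large, and $h=\lfloor\epsilon\ln k\rfloor$. Here $\epsilon>0$ is fixed so that $\alpha^h\ge k^{-\beta/2}$ and $\gamma^h\le k$. For $j\le h$, (18) and (22) give
$$V(W_j)\le C\exp(-\theta k^{\beta/2}).$$
For $j>h$ and $x\in W_j$, (15) places $T^j(x)$ within $C\exp(-\gamma^h)$ of the point $(\xi_j,0)\in H$. By (20), that point lies in $B_{\theta_0\gamma^h}$. Then (22), applied on $\mathcal X_S$, and (24) give
$$V(W_j)\le C\mu^{-j}\exp\left(-\theta(\theta_0\gamma^h)^\beta\right).$$
Since $\gamma^h\ge k^{\epsilon\ln\gamma}/\gamma$, summing in (23) proves (21) with new positive constants.

*Nondegenerate problems.* Now (22) holds with $\beta=1$, and this exponent must be preserved. As $\operatorname{rank}A_S=m$, the coordinates identify $\mathcal X_R$ with $\mathcal V_S\times\mathbb R^{R\setminus S}$ for every $R\supseteq S$. Fix such an $R$. Near $c$,
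$$u_1[i]=|u[i]|^\gamma\,a_i^T\lambda(x),\qquad\lambda(x)=\big(A\operatorname{diag}(|x[l]|^\gamma)A^T\big)^{-1}b. \tag{25}$$
By nondegeneracy, each $a_i^T\lambda(x)$ has constant sign near $c$, and $\ln|a_i^T\lambda(x)|$ is bounded and Lipschitz there. We may assume that $r<1$ was chosen so small that its Lipschitz constant for the distance $d$ is at most $\sigma/r$.

For two points of $U$ with support $R$ and equal signs, put
$$d_*=\max\Big\{r^{-1}\|\Delta\xi\|,\ \max_{i\in R\setminus S}\big|\Delta\ln|u[i]|\big|\Big\}.$$
Then $d\le rd_*$. By (13) and (25), their images again have support $R$ and equal signs, and $d_*$ is multiplied by at least $\gamma-\sigma>1$. So on each orthant of $U_j$, the map $T^j$ has a nonexpansive inverse in the coordinates $(\xi,\ln|u|)$. With $d\nu=d\xi\prod_{i\in R\setminus S}du[i]/|u[i]|$, we conclude that
$$\operatorname{vol}_R(U_j\cap T^{-j}F)\le C\nu(U_j\cap T^{-j}F)\le C2^n\nu(F). \tag{26}$$

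The points of $U\cap\mathcal X_R$ with $|u[i]|<e^{-k}$ for some $i\in R\setminus S$ have volume at most $Ce^{-k}$. For the other points of $W_j\cap\mathcal X_R$ and large $k$, (25) gives $|u_j[i]|\ge e^{-M}$ with $M=2\gamma^jk$. Their images under $T^j$ lie in
$$F=\{z\in B_k\cap H\cap\mathcal X_R:\ |z[i]|\ge e^{-M}\text{ for all }i\in R\setminus S\}.$$

Fix $q\in(0,1)$ with $nq\le\theta\theta_0/2$, and put $s_l=q^lk$. For $z\in F$, at least one of the $n+1$ intervals $(s_{l+1},s_l]$, $0\le l\le n$, contains none of the numbers $-\ln|z[i]|$, $i\in R\setminus S$. For that $l$, let
$$R'=S\cup\{i\in R\setminus S:|z[i]|\ge e^{-s_{l+1}}\}.$$
The entries in $R\setminus R'$ are smaller than $e^{-s_l}$ in modulus. Set them to zero, keeping $\xi$ and the other entries of $u$ fixed. By (20), the resulting point lies in $B_{\theta_0s_l}\cap H\cap\mathcal X_{R'}$.

Each deleted coordinate contributes a factor of at most $2M$ to $\nu$. Each retained coordinate of $u$ has density at most $e^{s_{l+1}}$. Summing over $l$ and $R'$, and using (22), gives
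$$\nu(F)\le CM^n\sum_{l=0}^n\exp(ns_{l+1}-\theta\theta_0s_l)\le CM^ne^{-\theta'k},$$
where $\theta'=\theta\theta_0q^n/2$. Together with (26), this shows that
$$V(W_j)\le Ce^{-k}+C(\gamma^jk)^ne^{-\theta'k}.$$

Take $j_1=\lfloor\epsilon k\rfloor$ in (23), with $0<\epsilon<1$ and $\epsilon n\ln\gamma\le\theta'/2$. The sum over $j<j_1$ is exponentially small in $k$, and so is $V(U_{j_1})$ by (24). Thus (21) holds at $c$ with $\beta=1$. This completes the induction and the proof of Theorem 2. □
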